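\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gp}{\bar{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rg}[1]{\mathsf{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Modified Subgradient-Push with Dependent Communications:\\ Critical Threshold and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified subgradient-push algorithm silences every node whose push-sum weight is below a threshold. It is known to converge when the communication graphs are independent and identically distributed. We ask on which dependent sequences of graphs it converges. For $B$-connected sequences on $n$ nodes, we show that the largest threshold that guarantees convergence is $(1+O(2^{-B}))\,n/((n-1)!)^{B}$, uniformly in $n$. In particular, the published threshold $n^{-2n}$ can fail on a sequence of period three. For individual sequences there is no computable criterion: for every $n\geq44$ and every rational threshold in $(0,\frac12]$, convergence on a given periodic or Markovian sequence is undecidable. In contrast, if each node also stays silent at random with an arbitrarily small probability, then the algorithm with step size $1/t$ converges almost surely on every connected stationary ergodic sequence, with no mixing assumption.
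\end{abstract}

\section{Introduction}
In distributed convex optimization, each of $n$ nodes knows one convex function $f_i:\real^d\to\real$, and together they must
\begin{equation}\label{min}
\text{minimize } F(\z)\triangleq\sum_{i=1}^nf_i(\z),\qquad\z\in\real^d,
\end{equation}
by passing messages over links that change with time. When the links are directed, a standard approach is to represent each node's estimate as a ratio, whose denominator is called its \emph{weight}. On random graphs the weights can come arbitrarily close to zero. Rezaeinia and Gharesifard~\cite{RG}, continuing their work with Linder and Touri, prevent this with a simple rule: a node whose weight is below a threshold does not transmit. They analyze the resulting algorithm on independent, identically distributed (i.i.d.) graphs; see also~\cite{RGL}.

The rule makes the use of a link depend on the past of the network. If the availability of the link also depends on the past, its owner may be silent every time the link appears. The purpose of this paper is to determine when this happens and how to prevent it.

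\subsection{Mathematical Preliminaries}
We identify the nodes with $[n]\triangleq\{1,\dots,n\}$, where $n\geq2$. A set $S\subset[n]$ is nontrivial if both $S$ and $S^c$ are nonempty. For $y\in\real^n$ we write $y_S\triangleq\sum_{i\in S}y_i$. The Euclidean norm is $\|\cdot\|$. A matrix is positive if all of its entries are, and $W(t:s)\triangleq W(t)\cdots W(s)$. A number is dyadic if it is an integer divided by a power of two.

\subsubsection{Graph theory}
All graphs are directed and have a self-loop at every node, which we omit when listing edges. We write $i\to j$ for an edge, and $i\leftrightarrow j$ for a pair of opposite edges. A sequence of graphs is \emph{$B$-connected} if the union of any $B$ consecutive graphs is strongly connected. A \emph{word} is a finite sequence of graphs.

\subsubsection{Sequences of random graphs}
A random sequence of graphs is \emph{Markovian} if its $t$-th term is a fixed function of the state at time $t$ of a stationary, irreducible, finite Markov chain. Such sequences are stationary and ergodic. They include i.i.d.\ sequences, and periodic sequences started at a uniformly random phase.

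\subsection{Push-sum and Earlier Work}
Push-sum was introduced for averaging in~\cite{KDG}. Nedi\'c and Olshevsky~\cite{NO} proved that its subgradient version solves~\eqref{min} on every $B$-connected sequence, and that the weights there are at least $n^{-nB}$; the convergence rate was sharpened in~\cite{LL}. For averaging alone, stationary ergodic and Markovian graphs are treated in~\cite{BBTTV,GG,GK}. Optimization over dependent random graphs is studied in~\cite{LOF}, which requires doubly stochastic matrices and gives an example of failure caused by state-dependent links. It is also studied in~\cite{AT}, which requires matrices that are doubly stochastic in conditional expectation, together with a uniform conditional connectivity condition. Our positive result for random graphs needs neither of these conditions.

The thresholded weights evolve much like Zhang's sandpile~\cite{Zhang}, and form a driven Markov influence system in the sense of Chazelle~\cite{C18}. Piecewise affine maps can simulate counter machines~\cite{BBKPT}, and influence systems can be computationally universal~\cite{C15}. We borrow from this literature the idea of storing integers as multiples of a shrinking unit. Those constructions design the switching rule and the initial state. Here both are prescribed by the algorithm, and only the available links can be chosen.

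\section{Statement of the Problem}
An \emph{instance} of~\eqref{min} consists of initial vectors $\x_i(0)\in\real^d$ and convex functions $f_i$, with subgradients bounded in norm by $L_i$, such that $F$ attains its minimum $F^*$. We set $L\triangleq\sum_iL_i$. In round $t\geq0$ the available links form a graph $\Gp(t)$, and every node knows its out-degree. The sequence $\{\Gp(t)\}$ does not react to the algorithm.

We call an algorithm \emph{correct} on $\{\Gp(t)\}$ if, for every instance, the estimates of all nodes converge almost surely to a common minimizer of $F$. We want to know on which sequences the following algorithm is correct.

\section{Modified Subgradient-Push Algorithm}\label{sec:algo}
Fix a threshold $\theta\in(0,1]$ and step sizes $\alpha(t)=t^{-\gamma}$, where $\frac12<\gamma\leq1$. The weights start at $y_i(0)=1$. Node $j$ is \emph{open} at time $t$ if $y_j(t)\geq\theta$, and \emph{closed} otherwise. The \emph{effective} graph $G(t)$ is obtained from $\Gp(t)$ by deleting the edges from closed nodes to other nodes. Let $d_j(t)$ be the out-degree of $j$ in $G(t)$, counting its self-loop. Put $W_{ij}(t)=1/d_j(t)$ if $j\to i$ is in $G(t)$, and $W_{ij}(t)=0$ otherwise. The modified subgradient-push (MSP) algorithm is
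\begin{equation}\label{msp}
\begin{aligned}
\w_i(t+1)&=\sum_jW_{ij}(t)\x_j(t),& y_i(t+1)&=\sum_jW_{ij}(t)y_j(t),\\
\z_i(t+1)&=\frac{\w_i(t+1)}{y_i(t+1)},& \x_i(t+1)&=\w_i(t+1)-\alpha(t+1)\g_i(t+1),
\end{aligned}
\end{equation}
where $\g_i(t+1)$ is a subgradient of $f_i$ at the estimate $\z_i(t+1)$. The choice in~\cite{RG} is $\theta=n^{-2n}$. We write $\tilde\z_i(t)$ for the average of $\z_i(1),\dots,\z_i(t)$ with coefficients proportional to $\alpha(1),\dots,\alpha(t)$.

The weights and the effective graphs do not depend on the instance. Since $W(t)$ is column-stochastic and a closed node loses no weight,
\begin{equation}\label{floor}
\sum_iy_i(t)=n,\qquad y_i(t)\geq\theta/n.
\end{equation}

A small example shows what can go wrong. Let $n=3$ and $\theta=3^{-6}$, and repeat the following word: twelve rounds with the edge $1\to2$, one round with $1\to3$, and one round with $2\to1$ and $3\to1$. Since $3\cdot2^{-12}<\theta$, node $1$ is closed whenever $1\to3$ is available. Thus node $3$ never receives a message.

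\section{Dependent Settings and Main Results}
For random graphs we use the following assumption.

\begin{assumption}\label{ass}
The sequence $\{\Gp(t)\}$ is stationary and ergodic, and the edges that belong to $\Gp(0)$ with positive probability form a strongly connected graph $G^*$.
\end{assumption}

The known result concerns the i.i.d.\ case. We recall it for comparison only.

\begin{theorem}[\cite{RG}]\label{thm:known}
Let $\{\Gp(t)\}$ be i.i.d.\ and satisfy Assumption~\ref{ass}, and let $\theta=n^{-2n}$ and $\gamma<1$. Then MSP is correct, and for every instance and every $i$,
\begin{equation}\label{rate}
\Ex\big[F(\tilde\z_i(t))-F^*\big]=O\Big(1\Big/\sum_{s=1}^t\alpha(s)\Big).
\end{equation}
\end{theorem}

On $B$-connected sequences, the bound of~\cite{NO} shows that a threshold of at most $n^{-nB}$ never closes a node, and so is harmless. Our first result locates the point at which the threshold becomes harmful.

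\begin{theorem}\label{thm:critical}
Let $n\geq3$ and $B\geq2$.
\begin{enumerate}[(i)]
\item MSP is correct on every $B$-connected sequence if
\begin{equation}\label{safe}
\theta\leq\frac{n}{\sum_{r=0}^{n-1}(r!)^B}.
\end{equation}
\item There is a $B$-connected sequence of period $B$ on which MSP is incorrect whenever
\begin{equation}\label{unsafe}
\theta>\frac{1}{1-3.6\cdot2^{-B}}\cdot\frac{n}{((n-1)!)^B}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\sum_{r=0}^{n-2}(r!)^B\leq2((n-2)!)^B$, both bounds equal $(1+O(2^{-B}))\,n/((n-1)!)^B$, with an absolute implied constant.

\begin{corollary}
With $\theta=n^{-2n}$ and $n\geq3$, MSP is correct on every $2$-connected sequence. For every $n\geq26$ it is incorrect on a $3$-connected sequence of period three.
\end{corollary}
\begin{proof}
For $B=2$, each term of the sum in~\eqref{safe} is at most $n^{2n}$. For $B=3$, condition~\eqref{unsafe} reads $((n-1)!)^3/n^{2n+1}>1/0.55$. The left side exceeds $3$ at $n=26$. Passing from $n\geq26$ to $n+1$ multiplies it by $n(1+1/n)^{-2n-3}>1$.
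\end{proof}

Above the critical threshold, one would like a test that tells the good sequences from the bad ones. Without the threshold rule such a test is immediate for periodic sequences, where strong connectivity of the union suffices~\cite{NO}. Our main result is that no test exists for MSP.

\begin{theorem}\label{thm:undec}
Fix $n\geq44$, a rational $\theta\in(0,\frac12]$ (for example $\theta=n^{-2n}$), and $\gamma\in(\frac12,1]$. No algorithm decides whether MSP is correct
\begin{enumerate}[(i)]
\item on a given periodic sequence whose union is strongly connected, or
\item on a given Markovian sequence that satisfies Assumption~\ref{ass} and is driven by an aperiodic chain with transition probabilities in $\{0,\frac12,1\}$.
\end{enumerate}
This remains true if, in each round, every node has at most one out-neighbor besides itself.
\end{theorem}

The nodes can supply the missing independence themselves. In \emph{$\varepsilon$-muted MSP}, each node is muted in each round with probability $\varepsilon$, independently of the other nodes, the other rounds and the graphs. The edges from muted nodes to other nodes are deleted from $\Gp(t)$, and~\eqref{msp} is run on what remains.

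\begin{theorem}\label{thm:mute}
Let $\varepsilon\in(0,1)$ and $\theta\in(0,1]$.
\begin{enumerate}[(i)]
\item With $\gamma=1$, $\varepsilon$-muted MSP is correct on every sequence satisfying Assumption~\ref{ass}.
\item If the sequence is also Markovian, then for every $\gamma\in(\frac12,1]$ the algorithm is correct and~\eqref{rate} holds.
\item Statement (i) is false for every $\gamma<1$.
\end{enumerate}
\end{theorem}

In particular, muting repairs all the sequences constructed for Theorems~\ref{thm:critical} and~\ref{thm:undec}. We have not tried to optimize the number $44$ or the constant in~\eqref{rate}. The remainder of the paper contains the proofs.

\section{Convergence Analysis}
\subsection{Criteria for Correctness}
We first reduce correctness to properties of the effective graphs.

\begin{lemma}\label{lem:fail}
Suppose that, for some nontrivial $S$ and some $t_0$, with positive probability no effective edge enters $S$ in any round $t\geq t_0$. Then MSP is incorrect.
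\end{lemma}
\begin{proof}
Let $d=1$ and $x_i(0)=0$. Take $f_i=0$ for $i\in S$ and $f_i(z)=|z-c|$ otherwise, where $c>n^2t_0/\theta$. Then $\sum_i|x_i(t_0)|\leq nt_0$, so~\eqref{floor} gives $|x_i(t_0)/y_i(t_0)|\leq n^2t_0/\theta$. On the stated event, all later estimates in $S$ are convex combinations of these ratios. They cannot approach the unique minimizer $c$.
\end{proof}

If an interval contains $n-1$ disjoint subintervals, over each of which the effective graphs have a strongly connected union, then the product of the $W(t)$ over the interval is positive. Indeed, the set reached from any node grows in each subinterval until it is $[n]$. The next proposition is the argument of~\cite{NO}, adapted to positive products that occur at irregular times. We put $\alpha(0)\triangleq1$.

\begin{proposition}\label{prop}
Fix a sample path and $\ell\geq1$. Suppose that $0=T_0<T_1<\cdots$, that $W(T_k+\ell-1:T_k)$ is positive for all $k\geq1$, and that
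\[
\Xi\triangleq\sum_{k\geq0}A_k^2<\infty,\qquad\text{where }A_k\triangleq\sum_{T_k\leq t<T_{k+1}}\alpha(t).
\]
Then all $\z_i(t)$ converge to a common minimizer, and $F(\tilde\z_i(t))-F^*\leq c\,\Xi/\sum_{s=1}^t\alpha(s)$, where $c$ depends only on $n$, $\theta$, $\ell$ and the instance.
\end{proposition}
\begin{proof}
Below, $c$ denotes constants of this kind. Let $\bar\x$ and $\bar\g$ be the averages of the $\x_i$ and of the $\g_i$. Put $\e_i(t)=\x_i(t)-y_i(t)\bar\x(t)$ and $|\e|=\sum_i\|\e_i\|$. Then $\sum_i\e_i(t)=0$ and
\[
\e_i(t+1)=\sum_jW_{ij}(t)\e_j(t)-\alpha(t+1)\big(\g_i(t+1)-y_i(t+1)\bar\g(t+1)\big).
\]
The last terms sum to zero over $i$ and have total norm at most $2L\alpha(t+1)$. A column-stochastic matrix does not increase $|\cdot|$. A positive product of $\ell$ of our matrices has entries at least $n^{-\ell}$, so it contracts $|\cdot|$ on zero-sum arrays by the factor $1-n^{-\ell}$.

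If $s\leq t$, $s\in[T_j,T_{j+1})$ and $t\in[T_k,T_{k+1})$, then $[s,t)$ contains at least $(k-j)/\ell-1$ disjoint intervals of the form $[T_i,T_i+\ell)$. With $\lambda=(1-n^{-\ell})^{1/\ell}$, this gives
\[
|\e(t)|\leq c\sum_{j\leq k}\lambda^{k-j}A_j\qquad\text{for }T_k\leq t<T_{k+1}.
\]
By~\eqref{floor}, $\|\z_i(t+1)-\bar\x(t)\|\leq D(t)\triangleq n|\e(t)|/\theta$. Since $A_j\to0$, we have $D(t)\to0$. Moreover,
\[
\sum_t\alpha(t+1)D(t)\leq c\sum_{j\leq k}\lambda^{k-j}A_jA_k\leq\frac{c\,\Xi}{1-\lambda},\qquad 1\leq\sum_t\alpha(t)^2\leq\Xi.
\]
For any minimizer $\z^*$ we have $\g_i(t+1)'(\bar\x(t)-\z^*)\geq f_i(\bar\x(t))-f_i(\z^*)-2L_iD(t)$. Hence, writing $\alpha=\alpha(t+1)$,
\[
\|\bar\x(t+1)-\z^*\|^2\leq\|\bar\x(t)-\z^*\|^2-\frac{2\alpha}{n}\big(F(\bar\x(t))-F^*\big)+\frac{4L\alpha D(t)}{n}+\frac{L^2\alpha^2}{n^2}.
\]
It follows that $\|\bar\x(t)-\z^*\|$ converges for every minimizer $\z^*$, and that $\sum_t\alpha(t+1)(F(\bar\x(t))-F^*)\leq c\,\Xi$. As $\sum_t\alpha(t)=\infty$, a subsequence of $\bar\x(t)$ converges to a minimizer, and then so does the whole sequence. The rate follows from convexity and $F(\z_i(t+1))\leq F(\bar\x(t))+LD(t)$.
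\end{proof}

Taking $T_k=k$ gives the following.

\begin{corollary}\label{cor:unif}
If the effective sequence is $B'$-connected for some $B'$, then MSP is correct.
\end{corollary}

For a stationary sequence, call a word \emph{mixing} if it has positive probability and, almost surely, the product of the $W(t)$ over each of its occurrences is positive.

\begin{lemma}\label{lem:word}
If a stationary ergodic sequence has a mixing word, then MSP with $\gamma=1$ is correct on it. If the sequence is also Markovian, then for every $\gamma\in(\frac12,1]$ MSP is correct and~\eqref{rate} holds.
\end{lemma}
\begin{proof}
Let $T_1<T_2<\cdots$ be the positive times at which an occurrence begins. Put $\xi_t=T_{k+1}-T_k$ if $t=T_k$ with $k\geq1$, and $\xi_t=0$ otherwise. Then $\Xi\leq T_1^2+\sum_{t\geq1}\xi_t^2t^{-2\gamma}$. The $\xi_t$, $t\geq1$, are identically distributed, and Kac's return-time formula gives $\Ex\xi_t=1$. Since $\sum_{t\geq1}\min(1,x^2/t^2)\leq2x$ for every integer $x\geq0$,
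\[
\Ex\sum_{t\geq1}\min(1,\xi_t^2/t^2)\leq2.
\]
Thus $\Xi<\infty$ almost surely when $\gamma=1$. In the Markovian case $T_1$ and $\xi_1$ have exponential tails, so $\Ex\,\Xi<\infty$ for every $\gamma>\frac12$. Proposition~\ref{prop} gives both claims.
\end{proof}

\subsection{The Critical Threshold}
\begin{lemma}\label{lem:cut}
Let $n\geq3$ and $B\geq2$, let $\{\Gp(t)\}$ be $B$-connected, and assume~\eqref{safe}. For every nontrivial $C$, any $nB$ consecutive rounds contain an effective edge between $C$ and $C^c$, in at least one direction.
\end{lemma}
\begin{proof}
Suppose not, and number these rounds from $0$. The total weight on each side of the cut is constant during them. We first choose the side $C$ so that $m=|C|$ and $M=y_C$ satisfy
\begin{equation}\label{mass}
M\geq\theta\sum_{r=1}^m(r!)^B.
\end{equation}
If one side is a single node, that node is closed, since it has an available outgoing edge in some round. The other side then has $M>n-\theta$, and~\eqref{mass} follows from~\eqref{safe}. Otherwise choose a side with $M\geq m$. Then $m\leq n-2$, and the right side of~\eqref{mass} is at most $\theta m((n-2)!)^B\leq mn(n-1)^{-B}\leq m$.

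Define $\mu_1=M$ and $\mu_r=r^{-B}(\mu_{r-1}-\theta)$. Then $(r!)^B\mu_r=M-\theta\sum_{q=1}^{r-1}(q!)^B$, so $\mu_r\geq\theta$ for $r\leq m$. We claim that, for $1\leq r\leq m$,
\begin{equation}\label{claim}
y_S(t)\geq\mu_r\quad\text{whenever }S\subseteq C,\ |C\setminus S|=r-1,\ (r-1)B\leq t\leq nB.
\end{equation}
This is clear for $r=1$, so let $r\geq2$. A node of $C$ has at most $r-1$ effective out-neighbors outside $S$. If it has one in $S$, as every node of $S$ does, it therefore delivers at least the fraction $1/r$ of its weight to $S$.

In some round $s\in[t-B,t)$, an available edge leaves $C\setminus S$ from a node $j$. If $j$ is open, this edge is effective and must end in $S$, so $y_S(s+1)\geq y_{S\cup\{j\}}(s)/r$. If $j$ is closed, then $y_S(s+1)\geq y_S(s)/r\geq(y_{S\cup\{j\}}(s)-\theta)/r$. In both cases, induction gives $y_S(s+1)\geq(\mu_{r-1}-\theta)/r$. At most $B-1$ rounds remain before time $t$, and each divides $y_S$ by at most $r$. This proves~\eqref{claim}.

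Taking $r=m$, every node of $C$ is open throughout the rounds $(m-1)B,\dots,mB-1$. An edge leaving $C$ is available in one of these rounds and is therefore effective, a contradiction.
\end{proof}

For the converse we use a periodic version of the familiar graphs with factorially small stationary probabilities; compare~\cite{ACP}. Let $m=n-1$. In every round, each node $j\leq m$ has edges to $1,\dots,j$, and node $n$ has an edge to node $1$. In the rounds divisible by $B$, the edges $j\to j+1$, $j\leq m$, are also available. This sequence has period $B$ and is $B$-connected.

\begin{lemma}\label{lem:ladder}
Let $n\geq3$ and $B\geq2$, and assume~\eqref{unsafe}. On this sequence the edge $m\to n$ is effective only finitely often.
\end{lemma}
\begin{proof}
Suppose the contrary. Put $Y_j(t)=\sum_{i=j}^my_i(t)$, with $Y_{m+1}=0$, and
\[
a_{j,\rho}=\limsup_{q\to\infty}Y_j(qB+\rho)\quad(1\leq\rho\leq B),\qquad a_{j,0}=a_{j-1,B}.
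\]
Then $a_{2,0}\leq n$ and $a_{m,B}\geq\theta$.

Let $2\leq j\leq m$. Every open node that sends to $j$, including $j$ itself, has out-degree at least $j$. These nodes lie in $\{j-1,\dots,m\}$ in rounds divisible by $B$, and in $\{j,\dots,m\}$ in the other rounds. If $j$ is closed, it retains less than $\theta$. Since $Y_j=y_j+Y_{j+1}$,
\begin{equation}\label{rec}
a_{j,\rho}\leq a_{j,\rho-1}/j+\theta+a_{j+1,\rho}.
\end{equation}
For the last node of the chain we have the better bound
\begin{equation}\label{recm}
a_{m,\rho}\leq a_{m,\rho-1}/m\qquad(2\leq\rho\leq B).
\end{equation}
Indeed, $y_m$ is nonincreasing from time $qB+1$ to time $qB+B$. Hence $m$ is open at time $qB+\rho$ for infinitely many $q$, and the limit superior may be taken along these $q$. For them, $m$ was also open one round earlier, so its weight was divided by $m$.

Let $b_{j,\rho}=((j-1)!)^{-B}j^{-\rho}$, so that $b_{2,0}=1$ and $b_{j,0}=b_{j-1,B}$. Let $U$ be the maximum of $a_{j,\rho}/b_{j,\rho}$ over $2\leq j\leq m$ and $1\leq\rho\leq B$. Then $\theta\leq Ub_{m,B}$. Divide~\eqref{rec}, or~\eqref{recm} where it applies, by $b_{j,\rho}$, and sum in lexicographic order up to a maximizing index. This gives $U\leq n+\eta U$, where
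\[
\eta=\sum_{j=2}^{m-1}\sum_{\rho=1}^B\frac{b_{j+1,\rho}}{b_{j,\rho}}+\frac{b_{m,B}}{b_{m,1}}+\sum_{j=2}^{m-1}\sum_{\rho=1}^B\frac{b_{m,B}}{b_{j,\rho}}.
\]
Since $b_{j+1,\rho}/b_{j,\rho}=j^{-B}(j/(j+1))^\rho$, the first two parts add up to
\[
\sum_{j=2}^{m-1}j\big(j^{-B}-(j+1)^{-B}\big)+m^{1-B}=2^{1-B}+\sum_{j=3}^mj^{-B}.
\]
The third part is empty if $m=2$. If $m\geq3$, it is at most $2m^{-B}$, because its last term is $m^{-B}$ and each term is at most half of the next. Now use $j^{-B}\leq2^{2-B}j^{-2}$ for $j\geq2$, and $2m^{-2}\leq1/(m+1)\leq\sum_{j>m}j^{-2}$ for $m\geq3$. We obtain
\[
\eta\leq2^{2-B}\Big(\frac12+\sum_{j\geq3}j^{-2}\Big)=2^{2-B}\Big(\frac{\pi^2}6-\frac34\Big)<3.6\cdot2^{-B}<1.
\]
Thus $\theta\leq n\,b_{m,B}/(1-\eta)$, which contradicts~\eqref{unsafe}.
\end{proof}

\begin{proof}{\bf(Theorem~\ref{thm:critical})}
For (i), suppose that no effective edge leaves a nontrivial set $C$ during $K$ consecutive blocks of $nB$ rounds. By Lemma~\ref{lem:cut}, an effective edge enters $C$ in each block, and it carries weight at least $\theta/n$. Hence $K\leq n^2/\theta$. The effective sequence is therefore $B'$-connected with $B'=nB(\lfloor n^2/\theta\rfloor+1)$, and Corollary~\ref{cor:unif} applies. Part (ii) follows from Lemma~\ref{lem:ladder} and Lemma~\ref{lem:fail} with $S=\{n\}$.
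\end{proof}

\subsection{Computing with the Weights}
A \emph{two-counter machine} has two counters and lines $0,\dots,m$. It starts on line $0$ with both counters zero, and it halts on reaching line $m$. Each line $i<m$ has one of two forms: ``increment counter $a$ and go to $j$'', or ``if counter $a$ is positive, decrement it and go to $j$; otherwise go to $j'$''. It is undecidable whether such a machine halts~\cite{Minsky}.

We will run a given machine in the weights of two identical halves of the network. The halves are joined by a bridge whose endpoints are open, when it is available, only if the machine has halted. By symmetry, using the bridge does not disturb the computation.

Write $\theta=2^{-k}(1+\tau)$ with $k\geq1$ and $\tau\in(-\frac13,\frac13]$. Since $\tau$ is rational, there is $p\geq5$ such that the odd part of its denominator divides $2^p-1$. Then $\beta\triangleq(1-2^{-p})\tau$ is dyadic.

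A \emph{register} $\rg X$ is a pair of nodes $(\rg X^+,\rg X^-)$. It \emph{holds} $u\in[-\frac12,\frac12]$ if their weights are $(1+u,1-u)$. Both nodes are then open, since $\theta\leq\frac12$. Initially every register holds $0$. We use four basic words, where $\rg X$ and $\rg Y$ are distinct registers holding $u$ and $v$.
\begin{itemize}
\item \emph{Clear} $\rg X$: one round with $\rg X^+\leftrightarrow\rg X^-$. Then $\rg X$ holds $0$.
\item \emph{Set} $\rg X$: clear it, then use one round with $\rg X^-\to\rg X^+$, or with the opposite edge. Then $\rg X$ holds $\frac12$, or $-\frac12$.
\item \emph{Mix} $\rg X$ with $\rg Y$: one round with $\rg X^+\leftrightarrow\rg Y^+$ and $\rg X^-\leftrightarrow\rg Y^-$. Then both hold $(u+v)/2$. To mix with $-\rg Y$, exchange the roles of $\rg Y^+$ and $\rg Y^-$. Then $\rg X$ holds $(u-v)/2$ and $\rg Y$ holds its negative.
\item \emph{Compare} $\rg X$ and $\rg Y$: $k+1$ rounds with $\rg X^+\to\rg X^-$ and $\rg Y^+\to\rg Y^-$, followed by two rounds with $\rg X^+\leftrightarrow\rg Y^-$ and $\rg X^-\leftrightarrow\rg Y^+$.
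\end{itemize}

\begin{lemma}\label{lem:compare}
After any comparison, $\rg X$ holds a value in $[-\frac12,\frac12]$ and $\rg Y$ holds its negative. Suppose that $u,v\in[\tau-\frac13,\tau+\frac13]$, and that either both are at least $\tau$ or both are less than $\tau$. Let $\chi=\ind{u\geq\tau}$. Then $\rg X^+$ is open after the first $k$ rounds if and only if $\chi=1$, and the final value of $\rg X$ is $2^{-k-2}(2-\chi)(u-v)$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the weights of $\rg X^+$ and $\rg Y^+$ after $k+1$ rounds. Both nodes transmit in the first round, so $a,b\leq\frac34$. The weights of $\rg X^-$ and $\rg Y^-$ are $2-a$ and $2-b$, which exceed $2\theta$. The next round therefore leaves all four nodes open, and the last round equalizes each linked pair. Thus $\rg X$ holds $(a-b)/2$ and $\rg Y$ holds $(b-a)/2$.

Under the additional hypothesis, $1+u\geq(1+\tau)/2$, so $\rg X^+$ transmits in each of the first $k$ rounds. Its weight is then $2^{-k}(1+u)$, which is at least $\theta$ exactly when $\chi=1$. Hence $a=2^{-k-1}(2-\chi)(1+u)$, and the same formula with $v$ gives $b$.
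\end{proof}

We reserve two scratch registers $\rg S$ and $\rg S'$. To \emph{halve} another register, clear $\rg S$ and mix the register with $\rg S$.

\begin{lemma}\label{lem:affine}
Let $K\geq2$, and let $b$ be dyadic with $|b|<\frac38$. For $\rg X\notin\{\rg S,\rg S'\}$, there is a word that replaces the value $u$ of $\rg X$ by $2^{-K}u+b$ and otherwise changes only the scratch registers.
\end{lemma}
\begin{proof}
Clear $\rg S'$ and mix it repeatedly with $\rg S$, each time after clearing or setting $\rg S$. Following a binary expansion, this puts any prescribed dyadic number of $(-\frac12,\frac12)$ in $\rg S'$. Write $b=c_1/4+c_2/2$ with dyadic $c_1,c_2\in(-\frac12,\frac12)$, by taking $c_2$ close to $4b/3$. Halve $\rg X$ a total of $K-2$ times. Then mix it with $\rg S'$ holding $c_1$, and then with $\rg S'$ holding $c_2$.
\end{proof}

We use eleven registers in all: $\rg S$, $\rg S'$, a reference $\rg R$, a start flag $\rg E$, and seven \emph{integer registers} $\rg U,\rg I,\rg C_1,\rg C_2,\rg H,\rg J,\rg Q$. They form a \emph{configuration of scale $s>0$} if
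\begin{itemize}
\item every integer register holds $s$ times an integer, called its \emph{content}, and the content of $\rg U$ is $1$;
\item the value $r$ of $\rg R$ satisfies $|r-\tau|\leq s$.
\end{itemize}
To \emph{sharpen} $\rg R$ is to replace $r$ by $2^{-p}r+\beta$, using Lemma~\ref{lem:affine}. This multiplies $r-\tau$ by $2^{-p}$. Whenever the scale is reduced by a fixed factor, a fixed number of sharpenings restores the second condition, and we append them without further mention.

\begin{lemma}\label{lem:instr}
Each of the following instructions on contents is carried out by a fixed word, which takes every configuration to a configuration and does not touch $\rg E$:
\begin{enumerate}[(i)]
\item $\rg X\gets0$ and $\rg X\gets\rg X\pm\rg Y$, for distinct integer registers with $\rg X\neq\rg U$;
\item the \emph{test} $\rg X\gets\ind{\rg X>0}$, for $\rg X\in\{\rg H,\rg J\}$, which overwrites $\rg Q$.
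\end{enumerate}
Moreover, at a fixed \emph{reading moment} of the test, $\rg X^+$ is open if and only if the tested content is positive.
\end{lemma}
\begin{proof}
(i) Clearing gives $\rg X\gets0$. For addition, let $\rg X$ and $\rg Y$ hold $u$ and $v$. Halve $\rg X$. Clear $\rg S$ and mix $\rg Y$ with it, so that both hold $v/2$. Mix $\rg X$ with $\pm\rg S$, so that it holds $(u\pm v)/4$. Halve $\rg Y$ once and the other five integer registers twice. The new scale is $s/4$.

(ii) Let $N$ be the content of $\rg X$ and $\chi=\ind{N>0}$. Using (i) and $\rg U$, give $\rg Q$ the content $3N-2$ and then $\rg X$ the content $3N-1$. Let $s$ and $r$ be the scale and the reference at this point. Clear $\rg S$ and $\rg S'$, mix $\rg R$ with $\rg S$, and mix $\rg S$ with $\rg S'$. Now $\rg R$ holds $r/2$ and both scratch registers hold $r/4$. Mix $\rg X$ with $\rg S$, and $\rg Q$ with $\rg S'$.

Apply Lemma~\ref{lem:affine} with $b=\beta$ to $\rg R$ with $K=p-1$, and to $\rg X$ and $\rg Q$ with $K=p-3$. The net effect on $\rg R$ is one sharpening, while $\rg X$ and $\rg Q$ hold
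\[
u=\tau+2^{-p}\big(4s(3N-1)+r-\tau\big),\qquad v=\tau+2^{-p}\big(4s(3N-2)+r-\tau\big).
\]
The numbers $s$, $s(3N-1)$ and $s(3N-2)$ were values of registers, so they lie in $[-\frac12,\frac12]$. As $|r-\tau|\leq s$, both $u$ and $v$ are within $\frac52\cdot2^{-p}<\frac13$ of $\tau$. Both exceed $\tau$ if $N\geq1$, and both are below $\tau$ if $N\leq0$. Also $u-v=2^{2-p}s$.

Compare $\rg X$ and $\rg Q$. The reading moment is the end of the first $k$ rounds of this comparison. By Lemma~\ref{lem:compare}, $\rg X$ ends with the value $2^{-k-p}s(2-\chi)$. Halve the other five integer registers $k+p$ times. At the new scale $2^{-k-p}s$, the content of $\rg Q$ is $\chi-2$. Finish with $\rg X\gets\rg Q+2\rg U$, using (i).
\end{proof}

\begin{proof}{\bf(Theorem~\ref{thm:undec})}
Given a machine, we build a word on $22$ nodes in three stages.

\emph{Start.} Set $\rg S$ to $\frac12$, mix $\rg S$ with $-\rg E$, and mix $\rg U$ with $\rg S$. Halve the other integer registers, set $\rg E$ to $\frac12$, and sharpen $\rg R$. If all registers held $0$, the result is a configuration of scale $\frac18$ in which all contents other than that of $\rg U$ are $0$. If instead the registers formed a configuration and $\rg E$ held $\frac12$, this stage halves the scale and preserves the contents.

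\emph{Execution.} The register $\rg I$ stores the current line, and $\rg C_1,\rg C_2$ store the counters. For $i=0,\dots,m-1$ in turn, use Lemma~\ref{lem:instr}, with $\rg J$ as workspace, to compute
\[
\rg H\gets\ind{\rg I-i+1>0}-\ind{\rg I-i>0}=\ind{\rg I=i}.
\]
If line $i$ is an increment, perform $\rg C_a\gets\rg C_a+\rg H$ and $\rg I\gets\rg I+(j-i)\rg H$. Otherwise perform
\[
\rg J\gets\ind{\rg C_a>0},\quad\rg J\gets\ind{\rg J+\rg H-1>0},\quad\rg C_a\gets\rg C_a-\rg J,\quad\rg I\gets\rg I+(j'-i)\rg H+(j-j')\rg J.
\]
This stage advances the machine by at least one step, unless it has already halted.

\emph{Report.} Perform $\rg H\gets\rg I-m+1$ and test $\rg H$. At the reading moment, $\rg H^+$ is open if and only if the machine has halted.

Run this word simultaneously on two disjoint sets of $22$ nodes. At the reading moment of the report, insert one round whose only edges are the \emph{bridge}: the two opposite edges between the two copies of $\rg H^+$. These nodes have equal weights. Either both are closed, or both are open and exchange equal amounts. So this round changes no weight, and the two copies remain identical. Finally, clear $\rg S$ in both copies, and join each of the remaining $n-44$ nodes in turn, in both directions, to the first copy of $\rg S^+$. All nodes involved in these joins have weight $1$, so again no weight changes. Call the resulting word $\Pi$. It is computable from the machine, and in each of its rounds a node has at most one out-neighbor besides itself.

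During $\Pi$, the register $\rg S$ is cleared and is mixed with every other register of its copy. These edges are always effective, as are those of the extra nodes. Hence the effective edges of one pass through $\Pi$ form a strongly connected graph if the bridge is effective. Otherwise, none of them enters the second copy. In particular, the union of the available graphs is strongly connected.

(i) Repeat $\Pi$ periodically. If the machine never halts, the bridge is never effective, and MSP is incorrect by Lemma~\ref{lem:fail}. If it halts, the bridge is effective in all but finitely many periods. The effective sequence is then $B'$-connected for some $B'$, and MSP is correct by Corollary~\ref{cor:unif}.

(ii) Let a Markov chain step through the positions of $\Pi$. From the last position it moves with equal probabilities to the first position or to a \emph{reset} state, and from the reset state it moves to the first position. The graph of the reset state clears all registers. The chain is irreducible, and it is aperiodic because it has cycles of two consecutive lengths.

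The stationary chain may start inside a basic word. When all weights are $1$, a final segment of a comparison treats $\rg X$ and $\rg Y$ identically and returns all weights to $1$, and a final segment of a set has its usual effect. By Lemma~\ref{lem:compare}, after each later basic word every register still holds some value. The copies remain identical, and the extra nodes keep weight $1$. Consequently all weights equal $1$ after every reset, and the computation starts afresh.

If the machine never halts, then on the event that the chain starts at the first position, the bridge is never effective. So MSP is incorrect by Lemma~\ref{lem:fail}. If the machine halts within $K$ steps, then a reset followed by $K+n$ copies of $\Pi$ is a mixing word. So MSP is correct by Lemma~\ref{lem:word}.
\end{proof}

\subsection{Random Muting}
Muting lets the nodes transmit one at a time. We show that this can force any edge to be used, whatever the current weights are.

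Fix an edge $i\to i'$ of $G^*$, and let $h(j)$ be the distance from $j$ to $i$ in $G^*$. Put $\sigma(i)=i'$. For $j\neq i$, choose an out-neighbor $\sigma(j)$ of $j$ in $G^*$ with $h(\sigma(j))=h(j)-1$. A \emph{sweep} is an interval of rounds in which each node $j$ is unmuted exactly once, in a round when all other nodes are muted and $j\to\sigma(j)$ is available.

\begin{lemma}\label{lem:sweep}
From any nonnegative weights with sum $n$, the edge $i\to i'$ is effective at least once during $\lfloor n(2n)^n/\theta\rfloor+1$ consecutive sweeps.
\end{lemma}
\begin{proof}
Some node transmits in every sweep. Otherwise the weights would stay constant, and a node of weight at least $1\geq\theta$ would transmit in its turn. Let $\Phi=\sum_jy_j(2n)^{-h(j)}$, which lies in $[0,n]$. When $j\neq i$ transmits, it loses at most $y_j$ and $\sigma(j)$ gains at least $y_j/n$. So $\Phi$ increases by at least $y_j(2n)^{-h(j)}\geq\theta(2n)^{-n}$. If $i$ never transmitted, $\Phi$ would increase by more than $n$.
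\end{proof}

\begin{proof}{\bf(Theorem~\ref{thm:mute})}
The muted sequence is a function of $\{\Gp(t)\}$ and an independent i.i.d.\ sequence. It is therefore stationary and ergodic, and it is Markovian if $\{\Gp(t)\}$ is.

Consider performing the sweeps of Lemma~\ref{lem:sweep} for each edge of $G^*$ other than the self-loops, and repeating all of this $n-1$ times. The corresponding product of the $W(t)$ is positive, whatever the starting weights. This requires only that a finite list of edges of $G^*$ be available at increasing times, and that the nodes be muted in a matching pattern. Almost surely every edge of $G^*$ is available infinitely often. Hence, for large $\ell$, some word of length $\ell$ and of positive probability contains the list. The matching pattern also has positive probability. Thus the muted sequence has a mixing word, and Lemma~\ref{lem:word} gives (i) and (ii).

For (iii), take a stationary renewal process $R_1<R_2<\cdots$ on the nonnegative integers, whose gaps have finite mean but an infinite moment of order $1/\gamma$. Let $\Gp(t)$ be complete at the renewal times and have only self-loops otherwise. Assumption~\ref{ass} holds. Almost surely $R_k=O(k)$, and by the second Borel--Cantelli lemma $R_{k+1}-R_k\geq k^\gamma$ infinitely often. Take $f_1(z)=z$, $f_2(z)=|z|-z$, and $f_i=0$ for $i>2$. In each round $t\geq1$ without links, $z_1$ decreases by $\alpha(t)/y_1(t)\geq\alpha(t)/n$. Over each of these long gaps it therefore decreases by at least $(k^\gamma-1)R_{k+1}^{-\gamma}/n$, which stays bounded away from zero as $k\to\infty$. So $z_1(t)$ does not converge.
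\end{proof}

\end{document}
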